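# Two-Thirds Is the Optimal Exponent for KL-Projected Natural Policy Gradient in Markov α-Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etesami recently proved that natural policy gradient (NPG), projected in KL divergence onto a truncated simplex, learns approximate Nash equilibria (NE) of Markov $\alpha$-potential games from bandit feedback. The guarantees contain the fractional powers $\alpha^{1/6}$, $\alpha^{2/15}$ and $L^{2/3}$, where $L$ is the bias of the estimation oracle. We determine how far these powers can be improved. We construct a one-state $\alpha$-potential game with $O(\log(1/\alpha))$ two-action players in which every iterate has NE gap $\widetilde\Omega(\alpha^{2/3})$, even with exact advantages and whatever the truncation level. Variants give a gap of $\Omega(L^{2/3})$ in a 32-player team game with a biased oracle, and a gap of $\widetilde\Omega(T^{-1/3})$ during the first $T$ iterations in a team game with an exact oracle. Conversely, we prove that the retuned episodic algorithm has NE regret $O(T^{-1/3}+\alpha^{2/3}+L^{2/3})$ in every ergodic Markov $\alpha$-potential game, with polynomial constants and no transition-sensitivity term. All three exponents are therefore optimal for this algorithm. The fully online algorithm attains the same exponents in $\alpha$ and $L$. The Euclidean projection gives linear dependence on both, so the loss is caused by the KL geometry.

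## 1 Introduction

Approximate potential structure is useful only if learning rules tolerate the approximation. In a Markov $\alpha$-potential game [3], a minimizer of the potential is an $\alpha$-NE. One would hope that independent learners also reach accuracy $O(\alpha)$, and that a bias $L$ in their advantage estimates costs only $O(L)$.

The known guarantees for NPG are much weaker. Etesami [1] studies NPG with all action probabilities kept above a floor $\zeta/|\mathcal A_i|$. Over $T$ episodes, its time-averaged NE gap (NE regret) is $\widetilde O(T^{-1/4}+\alpha^{1/6}+L^{2/3})$. A fully online version has NE regret $\widetilde O(T^{-2/15}+\alpha^{2/15}+L^{2/3})$. Both bounds carry a further term that grows with the transition sensitivity $\delta_P$. These exponents come from balancing several estimates, so it is not evident that any of them describes the algorithm. We show that $L^{2/3}$ does, and that the correct power of $\alpha$ is also $2/3$.

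### 1.1 Related Literature

**Learning under approximate potential structure.** Candogan et al. [4] analyzed learning dynamics in static near-potential games, and Anagnostides et al. [5] treated mirror descent with smooth regularizers. Guo et al. [3] bounded the NE regret of projected gradient ascent with exact $Q$-functions by $O((1/T+\alpha)^{1/2})$. Chen and Zhang [6] obtain an additive $\alpha$ term for the gap of a KL-regularized game, which is a different criterion. In a sequel to [1], Etesami [2] replaces the KL step by a squared-$\ell_1$ proximal step with adaptive step sizes. This gives an online rate of $\widetilde O(T^{-1/5})$ and smaller residual terms. All of these results are upper bounds, and they leave open whether the KL step itself loses anything.

**Lower bounds for multiplicative updates.** The closest lower bound is due to Anagnostides et al. [7], who show that follow-the-regularized-leader, including multiplicative weights, can take exponential time in potential games. Chen et al. [8] exhibit related trapping of Bregman methods near the boundary. Both effects use extremely small probabilities, which the floor rules out. Palaiopanos et al. [9] show that large steps cause cycles. To our knowledge, no matching lower bound was known for the truncated method.

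**Techniques.** Our chain of frequency doublers is inspired by Nesterov's Chebyshev–Rosenbrock function [10, 11]. Our noiseless oracle uses the minimum-variance baseline for two actions; see [12]. Guo et al. [13] build approximate potentials by line integration from nearly symmetric second derivatives. We show that the $\alpha$-potential property forces this near symmetry, and hence yields a gradient-level approximate potential of the kind used in [14].

| KL-projected NPG | Horizon | Potential error | Bias | $\delta_P$ term |
|---|---|---|---|---|
| Episodic [1, Theorem 1] | $T^{-1/4}$ | $\alpha^{1/6}$ | $L^{2/3}$ | yes |
| Online [1, Theorem 2] | $T^{-2/15}$ | $\alpha^{2/15}$ | $L^{2/3}$ | yes |
| Episodic, Theorem 2(i) | $T^{-1/3}$ | $\alpha^{2/3}$ | $L^{2/3}$ | no |
| Online, Theorem 2(ii) | $T^{-2/15}$ | $\alpha^{2/3}$ | $L^{2/3}$ | no |
| **Lower bound, Theorem 1** | $T^{-1/3}$ | $\alpha^{2/3}$ | $L^{2/3}$ | – |

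*Table 1. NE regret, up to logarithms and factors independent of $T$. Our upper bounds are polynomial in the number of states, and the episodic one uses larger batches than [1].*

### 1.2 Contributions

1. **Lower bounds at every iterate.** A single construction gives all three lower bounds. The games have one state, the players start from the uniform policy, and each game defeats all truncation levels at once.
2. **Matching upper bounds.** We improve $\alpha^{1/6}$ and $\alpha^{2/15}$ to $\alpha^{2/3}$, improve the episodic rate to $T^{-1/3}$, and remove the $\delta_P$ term. This determines all three exponents of the episodic algorithm over all tunings.
3. **A separation between geometries.** With the Euclidean projection, the same episodic scheme has NE regret $O(T^{-1/2}+\alpha+L)$. No tuning of the KL scheme achieves this.

### 1.3 Organization

Section 2 gives the model and Section 3 the preliminaries. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 concludes, and the appendices contain the omitted proofs.

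### 1.4 Notation

The letters $c,C$ denote positive universal constants. From Section 2 on, $O(\cdot)$ hides only such constants. We put $A_{\max}=\max_i|\mathcal A_i|$ and $\mathfrak m=nA_{\max}|\mathcal S|/(1-\gamma)$. The symbol $\mathfrak P$ denotes a quantity of the form $C\mathfrak m^C$, which may change between occurrences. We regard $\mathbb C^d$ as a real space with inner product $\langle z,z'\rangle=\operatorname{Re}\sum_k\bar z_kz'_k$ and norm $|\cdot|$.

## 2 General Model and Problem Formulation

We use the model of [1]. There are $n$ players, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, costs $c_i(s,a)\in[0,1]$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. For a stationary profile $\pi$, let $\bar P^\pi$ be the induced transition matrix and $V_i^\pi(\mu)$ the discounted cost from the initial distribution $\mu$. Let $\bar A_i^\pi(s,a_i)$ be the advantage of $a_i$, averaged over the other players' actions. The NE gap is
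$$\operatorname{Gap}(\pi)=\max_i\sup_{\pi_i'}\big[V_i^\pi(\mu)-V_i^{(\pi_i',\pi_{-i})}(\mu)\big],$$
and the NE regret is $\frac1T\sum_{t<T}\operatorname{Gap}(\pi^t)$. We write $\delta_P$ for the largest total variation change in $P(\cdot\mid s,a)$ caused by changing one player's action, and set $M=1+\gamma\delta_P/(1-\gamma)$.

**Definition 1.** The game is *$\alpha$-potential* if, for every $\mu$, there is a function $\Psi$ of the profile such that no unilateral deviation of any player $i$ changes $V_i^\pi(\mu)-\Psi(\pi)$ by more than $\alpha$. A *team game*, in which all costs coincide, has $\alpha=0$.

At a visit to $s$, player $i$ draws $A_i\sim\pi_i(\cdot\mid s)$ and receives a sample $g_i\in[-1,1]$, which may depend on the history and the current profile. It forms the estimator
$$\widehat A_i(s,a)=g_i\Big(\frac{\mathbf 1\{A_i=a\}}{\pi_i(a\mid s)}-1\Big).$$
The oracle has *bias $L$* if the conditional mean of $\widehat A_i(s,\cdot)$ is always within $L$ of $\bar A_i^\pi(s,\cdot)$ in the sup norm [1, Assumptions 3 and 4]. It is *exact* if $\widehat A_i=\bar A_i^\pi$ surely.

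Let $\Delta_{i,\zeta}$ be the set of distributions on $\mathcal A_i$ with all entries at least $\zeta/|\mathcal A_i|$. Given an estimate $\hat r_i(s)$, the KL-projected NPG update is
$$\pi_i(\cdot\mid s)\leftarrow\arg\min_{p\in\Delta_{i,\zeta}}\big\{h\langle p,\hat r_i(s)\rangle+D_{\rm KL}(p\,\|\,\pi_i(\cdot\mid s))\big\}.\tag{1}$$
Our step size $h$ equals $\eta/(1-\gamma)$ in the notation of [1]. We start both algorithms of [1] from the uniform profile.

**Algorithm 1 (episodic).** Freeze the profile until each state has been visited $N_{\rm ep}$ times. Let $\hat r_i(s)$ be the mean of the first $N_{\rm ep}$ estimators at $s$, clipped to $[-2,2]$. Apply (1) at every state. Here $t$ counts episodes, and we set $\omega=1$ by convention.

**Algorithm 2 (fully online).** Start with $\hat r_i=0$. At each step, at the visited state $s$ only, replace $\hat r_i(s)$ by $(1-\omega)\hat r_i(s)+\omega\widehat A_i(s,\cdot)$, clip it to $[-M,M]$, and apply (1).

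**Assumption 1.** The game is $\alpha$-potential, and every $\bar P^\pi$ is irreducible and aperiodic.

**Assumption 2.** Under every profile in the truncated simplices, from every initial state, each given state is visited within $H_{\rm cov}$ steps with probability at least $p_{\min}$.

## 3 Preliminaries

We take the following facts from [1, Lemmas 4, 6, 8, 16, and the proofs of Lemmas 4 and 11]. They are needed only for the upper bounds.

**Lemma 1 ([1]).**

(i) Let (1) map $p\in\Delta_{i,\zeta}$ to $p^+$, where $\|\hat r\|_\infty\le B$. Put $\Delta=p-p^+$, and let $\mathcal D$ be the symmetrized KL divergence between $p$ and $p^+$. Then $p^+(a)=\max\{\zeta/|\mathcal A_i|,\lambda p(a)e^{-h\hat r(a)}\}$ for some $\lambda\le e^{hB}$. Moreover, for all $q\in\Delta_{i,\zeta}$,
$$\|\Delta\|_1^2\le\mathcal D\le h\langle\hat r,\Delta\rangle,\qquad\sum_a\frac{\Delta(a)^2}{p(a)}\le e^{2hB}\mathcal D,\qquad\langle\hat r,p^+-q\rangle\le\frac1h\sqrt{\frac{2A_{\max}\mathcal D}{\zeta}}.$$

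(ii) We have $\|\bar A_i^\pi\|_\infty\le M$ and $\|\bar A_i^\pi-\bar A_i^{\pi'}\|_\infty\le\mathfrak P\|\pi-\pi'\|_1$.

(iii) Suppose Assumption 2 holds and $2h\delta_PnMH_{\rm cov}^2\le p_{\min}$. Put $H=1+H_{\rm cov}\lceil\frac2{p_{\min}}\log\frac{2(|\mathcal S|+T)}\rho\rceil$. With probability at least $1-\rho/2$, Algorithm 2 visits every state in every $H$ consecutive steps before time $T$.

For the lower bounds, consider a one-state game with $\mathcal A_i=\{0,1\}$. Here $\delta_P=0$, and ergodicity and coverage are automatic. Let $x_i=\pi_i(1)$, and let $d_i(x)$ be the expected stage cost of action 1 minus that of action 0. Then $\bar A_i=(-x_id_i,(1-x_i)d_i)$ and
$$(1-\gamma)\operatorname{Gap}(\pi)=\max_i\max\{x_id_i,\,-(1-x_i)d_i\}.\tag{2}$$
For any sequence $(b^t)$, we write $\tilde b^t=\sum_{u=0}^t\omega(1-\omega)^{t-u}b^u$ for its moving average.

**Lemma 2.** Given *reported differences* $\hat d_i(x)\in[-1,1]$, let $g_i=(x_i+A_i-1)\hat d_i(x)$. This oracle has bias $\max_i\sup_x|\hat d_i-d_i|$, and it is exact if $\hat d=d$. Under both algorithms, the logits $\ell_i=\log\frac{x_i}{1-x_i}$ satisfy
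$$\ell_i^{t+1}=\Pi(\ell_i^t-h\tilde b_i^t),\qquad b_i^t=\hat d_i(x^t),\tag{3}$$
where $\Pi$ is the projection onto $[-\ell_\zeta,\ell_\zeta]$ and $\ell_\zeta=\log\frac{2-\zeta}\zeta$.

*Proof.* For either value of $A_i$, substitution gives $\widehat A_i=(-x_i\hat d_i,(1-x_i)\hat d_i)$. Hence clipping is inactive and $\hat r_i(1)-\hat r_i(0)=\tilde b_i^t$. With two actions, (1) is a convex problem on an interval, and its solution is (3). ∎

## 4 Lower Bounds for KL-Projected NPG

We first describe the idea informally. An action of probability $\zeta$ that is better by $\nu$ lowers the potential at rate about $\zeta\nu^2$. A perturbation of size $\varepsilon$ can restore potential at rate about $\varepsilon^2$. The floor itself costs $\zeta$, so the critical scale is $\nu=\zeta=\varepsilon^{2/3}$.

For such an action to stay rare, its advantage must change sign with frequency about $\varepsilon^{2/3}$. A matching-pennies term of size $\varepsilon$ produces a rotation of frequency only $\varepsilon$. We bridge these scales with a train of *gears*, each with half the radius and twice the frequency of its predecessor. The last gear has radius about $\varepsilon^{1/3}$ and sets the costs of four *observers*. At every time, one observer has a profitable action that it almost never plays.

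### 4.1 The Gear-Train Game

Let $N\ge N_0$, where $N_0$ is a sufficiently large universal integer. Fix $0\le K<N$ and radii
$$1/N\ge r_0\ge\dots\ge r_K=:r>0,\qquad r_k\le2r_{k+1}.$$
Set
$$\delta=N^{-3},\qquad\kappa=\delta/64,\qquad\varepsilon=N^{-5}r^3,\qquad\nu=N^{-6}r^2.$$

The variables are the gears $z\in\mathbb C^{K+1}$, the observers $y_0,\dots,y_3\in[0,1]$, and two auxiliary variables $y_4,y_5\in[0,1]$. Put $w_k=z_k/r_k$ and
$$q_k=r_k^2(w_k^2-w_{k+1})\ \ (k<K),\qquad q_K=|z_K|^2-r^2,\qquad U(z)=\tfrac12|q|^2.$$
With $Y=y_0+\dots+y_3$ and $\sigma_j(z)=\nu\big(\frac12-\operatorname{Re}(\mathrm i^jw_K)\big)$, define
$$W(z,y)=U(z)+2Y^2+4\sum_{j=0}^3y_j\sigma_j(z)+4y_4+\frac{4\nu}Ny_5.$$

Each real variable is represented by four players, so $n=8K+32$. A player of $y_j$ with probability $x$ represents the value $x$. A player of a real gear coordinate $v$ represents $v^0+4x-2$, where $v^0$ is the corresponding coordinate of $z^0=(r_0,\dots,r_K)$. Thus the uniform profile represents $z=z^0$ and $y_j=\frac12$.

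For a polynomial $Q$ of degree at most four, let $Q^\sharp$ be its polarization. That is, each power $v^p$ is replaced by the average product of the values represented by $p$ distinct players of $v$. The function $Q^\sharp$ is affine in each player's probability. When the four players of each variable agree, it equals $Q$, and each player of $v$ accounts for one quarter of $\partial_vQ$.

The *base game* is the team game with cost $\frac12+\kappa W^\sharp$. The coefficients of $W$ have absolute sum $O(N)$, so this cost is $\frac12+O(N^{-2})$.

We will alter the game or the oracle, for the gear players only, by a vector field $F$. Whenever the players of each variable agree, the reported differences will be $\kappa$ times
$$z:\ \nabla U(z)-F(z)+f(y),\qquad y_j\ (j\le3):\ Y+\sigma_j(z),\qquad y_4:\ 1,\qquad y_5:\ \nu/N.\tag{4}$$
The base game with its exact oracle has $F=0$. For the $y$-players, the reported differences are always the true ones. The term $f=4\sum_jy_j\nabla\sigma_j$ is the force that the observers exert on the last gear, and
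$$|f|\le\frac{4\nu}r\big(|y_0-y_2|+|y_1-y_3|\big).\tag{5}$$
By Lemma 2 and symmetry, the players of each variable agree at all times.

Define the polydisc $\mathcal B=\{z:|w_k|\le2\ \forall k\}$ and the tube $\mathcal T=\{z:|q|\le\delta r^2\}$. The direction in which the train turns is
$$X(z)=(\mathrm i\chi_kw_k)_{k\le K},\qquad\chi_k=2^{k-K}r_k/r.$$
Note that $\chi_0\le\dots\le\chi_K=1$.

**Definition 2.** A field $F$ is a *drive* if it is 1-Lipschitz on $\mathcal B$ and $|F|\le2\varepsilon+\frac14|\nabla U|$ on $\mathcal T$. It is *engaged* at $z$ if $|\langle X(z),F(z)\rangle-\varepsilon|\le\varepsilon/20$.

### 4.2 Analysis of the Dynamics

Throughout this subsection, $F$ is a drive and $h\le64\omega$. The effective step size $\tau=\kappa h$ then satisfies $\tau\le\delta\omega$. We show in turn that the observers exert little force, that the gears stay in the tube, and that the last gear turns almost uniformly.

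**Lemma 3.** On $\mathcal T$ we have $\varrho_k:=\big||w_k|-1\big|\le2\delta$, and
$$r_k|q_k|\le\sqrt N\,|\nabla U|,\qquad\frac{2r^2}{N^2}U\le|\nabla U|^2\le|q|^2,\qquad\langle X,\nabla U\rangle=0.$$

*Proof.* We have $\varrho_K\le\delta$ and
$$(1+|w_k|)\varrho_k=\big||w_k|^2-1\big|\le\varrho_{k+1}+|q_k|/r_k^2.\tag{6}$$
By backward induction, the right side is at most $3\delta$. Hence $|w_k|\ge\frac12$ and $\varrho_k\le2\delta$.

The $k$th component of the gradient is $\nabla_kU=2\bar z_kq_k-(r_{k-1}^2/r_k)q_{k-1}$. For $k=0$ the second term is absent, and for $k=K$ the first is $2z_Kq_K$. Thus $|\nabla U|\le5r_0|q|\le|q|$, and
$$(1-2\delta)r_k|q_k|\le\tfrac12|\nabla_kU|+r_{k-1}|q_{k-1}|.$$
Since $(1-2\delta)^{-N}\le2$, iteration gives $r_k|q_k|\le\sum_j|\nabla_jU|\le\sqrt N|\nabla U|$. Squaring and summing gives $r^2|q|^2\le N^2|\nabla U|^2$.

Finally, $U$ is invariant under the rotations $z_k\mapsto e^{\mathrm i2^k\phi}z_k$, whose generator is $2^KrX$. ∎

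**Lemma 4.** Suppose $\zeta\le\nu/N$ and $z^u\in\mathcal T$ for all $u<t$. Then
$$\max_{j\le3}y_j^t\le\max\{9\nu,(1+\tau t/12)^{-1}\},\qquad|f(y^t)|\le N^{-2}\varepsilon.$$

*Proof.* On $\mathcal T$ we have $|\sigma_j|\le2\nu$. So each observer's logit, and hence $\log y_j$, moves by at most $5\tau$ per step. Let $t_0=\lfloor1/\omega\rfloor$, so that $\tau t_0\le\delta$. For $u\le t_0$ we have $y_j^u\le2/3$. For $t_0\le u<t$,
$$\tilde Y^u\ge\big(1-(1-\omega)^{t_0+1}\big)e^{-5\delta}Y^u\ge Y^u/2.$$
Before projection, the logit of $y_j$ therefore falls by at least $\tau(y_j^u/2-2\nu)$.

If $8\nu\le y_j^u\le2/3$, this fall is at least $\tau y_j^u/4$. Then either $y_j^{u+1}=\zeta/2$, or $1/y_j=1+e^{-\ell_j}$ grows by at least $\tau(1-y_j^u)/4\ge\tau/12$. If $y_j^u<8\nu$, then $y_j^{u+1}\le9\nu$. By induction,
$$1/y_j^u\ge\min\{1/(9\nu),\ 3/2+\tau(u-t_0)/12\}\qquad(t_0\le u\le t),$$
which gives the first claim.

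The term $Y$ in (4) is common to the four observers, and $\Pi$ is 1-Lipschitz. Their logits thus differ by at most $4\nu\tau t$, and
$$|y_j^t-y_{j'}^t|\le\min\{1,4\nu\tau t\}\max_{l\le3}y_l^t\le48\nu.$$
By (5), $|f|\le384\nu^2/r=384N^{-7}\varepsilon$. ∎

**Lemma 5.** Suppose $\zeta\le\nu/N$, and put $a_t=|\nabla U(z^t)|$. For all $t$ we have $z^t\in\mathcal T$ and
$$z^{t+1}-z^t=-\tau\big(\nabla U(z^t)-F(z^t)+\xi^t\big),\qquad|\xi^t|\le CN^{-2}(a_t+\varepsilon)+2\varepsilon(1-\omega)^t.\tag{7}$$
Moreover, $|z^{t+1}-z^t|\le\delta r$, and every finite interval $I$ of times satisfies
$$\sum_{t\in I}\tau a_t^2\le128\varepsilon^2\big(\tau|I|+N^2/r^2\big).\tag{8}$$

*Proof.* Let $b^t=\nabla U(z^t)-F(z^t)$ and $B_t=|b^t|+\varepsilon$. Let $e^t=\tilde b^t-b^t$ be the lag of the moving average. We prove by induction that
$$U(z^t)\le64N^2\varepsilon^2/r^2,\qquad|e^t|\le N^{-2}B_t+2\varepsilon(1-\omega)^t.\tag{9}$$
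Both bounds hold at $t=0$, because $U(z^0)=0$ and $|e^0|\le|F(z^0)|\le2\varepsilon$. The first bound implies $|q|\le12N^{-4}r^2$, and hence $z^t\in\mathcal T$. Assume that (9) holds up to time $t$.

*Step 1: the increment.* Definition 2 and Lemma 3 give $B_t\le\frac54a_t+3\varepsilon\le2\delta r^2$. Lemma 4 gives $|\tilde f^t|\le N^{-2}\varepsilon$, so $|\tilde b^t+\tilde f^t|\le3B_t$.

A gear coordinate depends on its logit through $v=v^0+2\tanh(\ell/2)$, whose derivative is $1-(v-v^0)^2/4$. Therefore $|z^{t+1}-z^t|\le3\tau B_t\le\delta r$, and $z^{t+1}\in\mathcal B$. On $\mathcal B$ we have $|v-v^0|\le3/N$. So the projection is inactive, and the derivative lies in $[1-3N^{-2},1]$. This proves (7), with $|\xi^t|\le|e^t|+|\tilde f^t|+9N^{-2}B_t$.

*Step 2: the energy.* The Hessian of $U$ has norm $O(1)$ on $\mathcal B$, since each $q_k$ involves at most two consecutive gears. Also, $|F(z^t)|+|\xi^t|\le0.3a_t+5\varepsilon$. Hence
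$$U(z^{t+1})-U(z^t)\le-0.7\tau a_t^2+5\tau\varepsilon a_t+C\tau^2(a_t^2+\varepsilon^2)\le-\tfrac12\tau a_t^2+64\tau\varepsilon^2.\tag{10}$$
By Lemma 3, $U(z^{t+1})\le(1-\tau r^2/N^2)U(z^t)+64\tau\varepsilon^2$. This preserves the first bound in (9).

*Step 3: the lag.* We have $e^{t+1}=(1-\omega)(e^t+b^t-b^{t+1})$ and $|b^{t+1}-b^t|\le C\delta\omega B_t$. Since $\delta=N^{-3}$, it follows that $B_{t+1}\ge(1-\omega/2)B_t$ and
$$|e^{t+1}|\le(1-\omega/2)N^{-2}B_t+2\varepsilon(1-\omega)^{t+1}.$$
This preserves the second bound and completes the induction. Summing (10) over $I$ gives (8). ∎

Let $\theta_k^t$ be the accumulated angle of gear $k$. Thus $\theta_k^0=0$, and $\theta_k^{t+1}-\theta_k^t$ is the principal argument of $z_k^{t+1}/z_k^t$.

**Lemma 6.** Suppose $\zeta\le\nu/N$ and $F$ is engaged at $z^u$ for all $u<t$. Then, for every interval $I\subseteq[0,t)$,
$$\Big|\sum_{u\in I}\tau w_K^u\Big|\le\frac{\tau|I|}4+\frac3\nu,\qquad|\theta_0^t|\le\frac{2\varepsilon\tau t}{2^Kr}+\frac3N.$$

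*Proof.* The quantity $\psi_k=2\theta_k-\theta_{k+1}$ starts at zero and has increments $O(\delta)$. It is congruent modulo $2\pi$ to the principal argument of $w_k^2/w_{k+1}$, which has modulus at most $2\delta r^2/r_k^2$ on $\mathcal T$. Hence $|\psi_k|\le2\delta r^2/r_k^2$ at all times.

Define the common phase
$$\Theta=|\chi|^{-2}\sum_k\chi_k^2\,2^{K-k}\theta_k,\qquad\text{where }1\le|\chi|^2\le N.$$
We have $2^{K-k}\theta_k-\theta_K=\sum_{j=k}^{K-1}2^{K-j-1}\psi_j$. Each summand has modulus at most $\delta/\chi_j\le\delta/\chi_k$. Consequently,
$$|\Theta-\theta_K|\le N^2\delta=1/N,\qquad|w_K-e^{\mathrm i\Theta}|\le2/N,\qquad|\theta_0-2^{-K}\theta_K|\le2\delta,\tag{11}$$
where the last bound uses only $|\psi_j|\le2\delta$.

Write $\Delta=z^{u+1}-z^u$. Since $|\Delta|\le\delta r$ and $\varrho_k\le2\delta$,
$$r_k(\theta_k^{u+1}-\theta_k^u)=\langle\mathrm iw_k^u,\Delta_k\rangle+O(\delta|\Delta_k|).$$
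Multiplying by $\chi_k$ and summing gives
$$r|\chi|^2(\Theta^{u+1}-\Theta^u)=\langle X(z^u),\Delta\rangle+O(\delta\sqrt N|\Delta|).$$
Now substitute (7). The term $\nabla U$ drops out of the inner product by Lemma 3, and $|X|\le2\sqrt N$. With $\Omega=\varepsilon/(r|\chi|^2)\in[\nu,N\nu]$, we obtain $\Theta^{u+1}-\Theta^u=\tau\Omega(1+\varsigma_u)$, where
$$|\varsigma_u|\le\tfrac1{20}+CN^{-3/2}(1+a_u^2/\varepsilon^2)+4\sqrt N(1-\omega)^u.$$
By (8) and $\tau\le\delta\omega$,
$$\sum_{u\in I}\tau|\varsigma_u|\le\tau|I|/10+N/r^2.\tag{12}$$

Next, $|e^{\mathrm i\Theta^{u+1}}-e^{\mathrm i\Theta^u}-\mathrm i\tau\Omega e^{\mathrm i\Theta^u}|\le\tau\Omega|\varsigma_u|+(\tau\Omega)^2$. Summing over $I$ and dividing by $\Omega$ yields
$$\Big|\sum_{u\in I}\tau e^{\mathrm i\Theta^u}\Big|\le\frac2\Omega+\frac N{r^2}+\tau|I|\Big(\frac1{10}+\tau\Omega\Big).$$
With (11), this proves the first claim. Also, (12) gives $|\Theta^t|\le2\varepsilon\tau t/r+1/N$, and (11) then gives the second. ∎

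**Lemma 7.** Suppose that $\zeta>\nu/N$, or that $F$ is engaged at $z^u$ for all $u<t$. Then
$$(1-\gamma)\operatorname{Gap}(\pi^t)\ge\frac{\kappa\nu}{4N}=\frac{r^2}{256N^{10}}.$$

*Proof.* We use (2). If $\zeta>\nu/N$, a player of $y_4$ gains $\kappa y_4^t\ge\kappa\zeta/2$ by deviating. Assume from now on that $\zeta\le\nu/N$. If $\tau t\le N/\nu$, the logit of $y_5$ is at least $-1$. Then $y_5^t\ge1/4$, and a player of $y_5$ gains at least $\kappa\nu/(4N)$.

It remains to treat $\tau t>N/\nu$. The identity $\sigma_j^u-\tilde\sigma_j^u=\frac{1-\omega}\omega(\tilde\sigma_j^u-\tilde\sigma_j^{u-1})$ and Lemma 6 show that every interval $I\subseteq[0,t)$ satisfies
$$\sum_{u\in I}\tau\tilde\sigma_j^u\ge\sum_{u\in I}\tau\sigma_j^u-4\nu\delta\ge\frac{\nu\tau|I|}4-4.$$
Since $\tilde Y\ge0$, the observer logits obey $\ell_j^{u+1}\le\max\{-\ell_\zeta,\ell_j^u-\tau\tilde\sigma_j^u\}$. Unrolling this from $t_1=\lceil1/(\nu\tau)\rceil$ gives
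$$\ell_j^t\le4+\max\{-\ell_\zeta,\ \ell_j^{t_1}-(N-2)/4\}.$$
By Lemma 4, $y_j^{t_1}\le12\nu$. Also $e^{-\ell_\zeta}\le\zeta\le\nu/N$. Hence $Y^t\le C\nu/N$.

Some $j\le3$ has $\operatorname{Re}(\mathrm i^jw_K^t)\ge|w_K^t|/\sqrt2\ge0.7$. For this $j$ we have $Y^t+\sigma_j^t\le-\nu/6$. A player of $y_j$ therefore gains at least $\kappa(1-y_j^t)\nu/6\ge\kappa\nu/7$. ∎

### 4.3 NE-Gap Lower Bounds

An oracle bias or a non-potential term can turn the first gear forever. In a team game with an exact oracle, the drive must be a gradient. We then add gears of equal radius, so that the first one completes only a small part of a turn within the horizon. The next lemma, proved in Appendix A, supplies the drive.

**Lemma 8.** Let $1\le m\le K$, with $r_k=1/N$ for $k\le m$ and $r_k=2^{m-k}/N$ for $k\ge m$. Suppose $\beta:=2^m\varepsilon/N\le N^{-5}$, and define
$$G=\beta\operatorname{Im}(w_0Z),\qquad Z=1-\sum_{k<m}2^{-k-1}\bar w_{k+1}(w_k^2-w_{k+1}).$$
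Then $|G^\sharp|=O(1)$ and $\nabla G$ is a drive. On $\mathcal T$ we have $\langle X,\nabla G\rangle=\varepsilon(\cos\arg z_0+O(\delta))$.

**Theorem 1.** Fix $\gamma\in(0,1)$. In each case below there are a one-state game with two actions per player and an oracle for which the stated bound holds surely. It holds for both algorithms, every $\zeta\in[0,1)$, every batch size, and every $h\le64\omega$.

(i) For $0<L\le c$, there are a 32-player team game and an oracle of bias $L$ such that
$$\operatorname{Gap}(\pi^t)\ge\frac{cL^{2/3}}{1-\gamma}\qquad\text{for all }t\ge0.$$

(ii) For $0<\bar\alpha:=(1-\gamma)\alpha\le c$, there are an $\alpha$-potential game with $O(\log(1/\bar\alpha))$ players and an exact oracle such that
$$\operatorname{Gap}(\pi^t)\ge\frac{c\,\bar\alpha^{2/3}}{(1-\gamma)\log^6(1/\bar\alpha)}\qquad\text{for all }t\ge0.$$

(iii) For $T\ge C$, there are a team game with $O(\log T)$ players and an exact oracle such that
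$$\operatorname{Gap}(\pi^t)\ge\frac{c\,T^{-1/3}}{(1-\gamma)\log^8T}\qquad\text{for all }t\le T.$$

*Proof.* For (i) and (ii) we use $F=(\mathrm i\varepsilon w_0,0,\dots,0)$ and radii with $\chi_0=1$. This field is a drive, and $\langle X,F\rangle=\varepsilon|w_0|^2$. It is therefore engaged on all of $\mathcal T$. By Lemma 5, Lemma 7 applies at every $t$.

(i) Take $N=N_0$, $K=0$ and $r=L^{1/3}$, and use the base game. For the gear players, the oracle subtracts the corresponding coordinate of $\kappa F(z)\mathbf 1\{z\in\mathcal B\}$ from the true difference. Here $z$ is read from one fixed player of each coordinate. The bias is at most $2\kappa\varepsilon\le L$, and Lemma 7 gives the claim.

(ii) Take $N=\lceil\log_2(1/\bar\alpha)\rceil$ and $r_k=2^{-k}/N$. Choose $K$ so that $r/(N^2\bar\alpha^{1/3})\in(\frac12,1]$. For small $\bar\alpha$ we have $1\le K<N$.

Add the term $\kappa\varepsilon N(\operatorname{Re}z_0\operatorname{Im}z_0)^\sharp$ to the cost of each player of $\operatorname{Re}z_0$, and subtract it from the cost of each player of $\operatorname{Im}z_0$. The true differences are then given by (4). The added term has modulus at most $6\kappa\varepsilon N\le N^{-7}r^3\le\bar\alpha/2$. So the value function of the base game is an $\alpha$-potential. Lemma 7 gives $(1-\gamma)\operatorname{Gap}(\pi^t)\ge\bar\alpha^{2/3}/(1024N^6)$.

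(iii) Take $N=\lceil\log_2T\rceil$. Choose $m'$ so that $r=2^{-m'}/N$ satisfies $r/(NT^{-1/6})\in(\frac12,1]$. Then choose $m$ so that $\beta=2^m\varepsilon/N$ satisfies $\beta N^5\in(\frac12,1]$. For large $T$ we have $1\le m'\le N/6$ and $1\le m\le N/2$. Thus $K=m+m'<N$.

Use the radii of Lemma 8 and the team cost $\frac12+\kappa(W-G)^\sharp$, so that $F=\nabla G$. By Lemma 7 we may assume $\zeta\le\nu/N$. Suppose that $F$ is engaged at all times before $t\le T$. Since $2^Kr=\beta/\varepsilon$ and $\tau\le N^{-3}$, Lemma 6 gives
$$|\theta_0^t|\le\frac{2\varepsilon^2\tau T}\beta+\frac3N\le4N^{-8}r^6T+\frac3N\le\frac4N.$$
By Lemma 8, $F$ is engaged at time $t$ as well. By induction, Lemma 7 applies for all $t\le T$ and gives $(1-\gamma)\operatorname{Gap}(\pi^t)\ge T^{-1/3}/(1024N^8)$. ∎

The condition $h\le64\omega$ covers the analyses in [1], which use $h\le1/8$ for Algorithm 1 and $h$ at most a small multiple of $\omega$ for Algorithm 2. For Algorithm 1, larger steps fail by overshooting, as in [9]. The proof is in Appendix A.

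**Lemma 9.** For every $h>64$ and $\zeta\in[0,1)$, there is a two-player team game with an exact oracle in which Algorithm 1 has $(1-\gamma)\operatorname{Gap}(\pi^t)\ge1/128$ for all $t$.

**Remark 1.** For $n=32$ and $A_{\max}=2$, part (i) matches the bias term of [1, Theorem 1] up to a universal constant. The potential in part (ii) is the discounted value of a stage function, so it is state-wise in the sense of [1, Section 6]. The additive $\alpha$ term proved there thus depends on the players estimating *potential* advantages. It fails when they use their own advantages.

**Remark 2.** Our trajectories rely on exact agreement among the players of each variable. In (ii) and (iii), realized costs also form an unbiased oracle. By continuity, on any fixed horizon Algorithm 1 with realized costs obeys the same bounds with $c/2$ in place of $c$, with probability tending to one as $N_{\rm ep}\to\infty$. We make no claim about realized costs with small batches.

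## 5 Matching Upper Bounds

We return to general Markov games. The analysis in [1] pays $n\alpha$ at every update, however short the step. We replace this by a charge proportional to the length of the step, and then follow the potential-improvement and NE-gap scheme of [1].

### 5.1 A Smooth Potential

Let $J_i(\pi)=\sum_sV_i^\pi(s)$. For a vector $v=(v_i(s))_{i,s}$ tangent to the policy space, the policy gradient formula gives
$$\Gamma_\pi[v]:=\sum_iDJ_i(\pi)[v_i]=\sum_{i,s}o^\pi(s)\langle\bar A_i^\pi(s),v_i(s)\rangle.$$
Here $o^\pi(s)\in[1,|\mathcal S|/(1-\gamma)]$ is the $s$th column sum of $(I-\gamma\bar P^\pi)^{-1}$.

**Lemma 10.** Let $\Lambda=Cn|\mathcal S|^2/(1-\gamma)^4$, with $C$ sufficiently large. Every Markov $\alpha$-potential game admits a smooth function $\Phi$ of the profile such that
$$|\Phi|\le\Lambda,\qquad|D^2\Phi[v,v]|\le\Lambda\|v\|_1^2,\qquad|D\Phi(\pi)[v]-\Gamma_\pi[v]|\le\Lambda\alpha\|v\|_1.$$

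*Proof.* Fix $\pi$ and players $i\ne j$. Let $v$ be the direction from $\pi_i(\cdot\mid s)$ to a pure action, and let $u$ be the direction from $\pi_j(\cdot\mid s')$ to a pure action. For $(x,y)\in[0,1]^2$, put
$$E(x,y)=(J_i-J_j)(\pi+xv+yu),\qquad R(x,y)=E(x,y)-E(x,0)-E(0,y)+E(0,0).$$
Applying Definition 1 with uniform $\mu$ along the four sides of the rectangle gives $|R|\le4|\mathcal S|\alpha$.

By Cramer's rule, $E=E_1/E_0$ with $E_0=\det(I-\gamma\bar P)$. Both $E_0$ and $E_1$ are affine in each of $x$ and $y$, because each variable enters only one row of the Bellman system.

Changing row $s$ of $\bar P$ multiplies $E_0$ by a positive factor of at most $1/(1-\gamma)$. Indeed, the $(s,s)$ cofactor is unchanged, and the diagonal entries of $(I-\gamma\bar P)^{-1}$ lie in $[1,1/(1-\gamma)]$. Hence
$$Q(x,y)=R(x,y)\,\frac{E_0(x,y)E_0(x,0)E_0(0,y)}{E_0(0,0)^3}$$
is a polynomial of degree at most two in each variable, and $|Q|\le4|\mathcal S|\alpha(1-\gamma)^{-4}$ on the square. Its coefficients obey the same bound up to a universal factor. Since $R$ vanishes on both axes, $\partial_x\partial_yE(0,0)=\partial_x\partial_yQ(0,0)$.

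Any tangent vector of player $i$ is a linear combination of such directions $v$, with its own entries as coefficients. The same holds for player $j$. Therefore, for all tangent vectors,
$$|D^2(J_i-J_j)[v_i,u_j]|\le C|\mathcal S|\alpha(1-\gamma)^{-4}\|v_i\|_1\|u_j\|_1.\tag{13}$$

Now let $u=\pi-\pi^0$ and $\pi_\lambda=\pi^0+\lambda u$, and define $\Phi(\pi)=\int_0^1\Gamma_{\pi_\lambda}[u]\,d\lambda$. Differentiate $\Phi$, and subtract the identity $\Gamma_\pi[v]=\int_0^1\frac d{d\lambda}\big(\lambda\Gamma_{\pi_\lambda}[v]\big)d\lambda$. This gives
$$D\Phi(\pi)[v]-\Gamma_\pi[v]=\int_0^1\lambda\sum_{i\ne j}D^2(J_j-J_i)(\pi_\lambda)[v_i,u_j]\,d\lambda.$$
Since $\|u\|_1\le2n|\mathcal S|$, the third bound follows from (13).

Finally, by multilinearity, all derivatives of $\bar P^\pi$ and of the expected stage costs along $\ell_1$-unit directions have $\infty$-norm at most one. So the derivatives of $J_i$ up to order three are $O(|\mathcal S|(1-\gamma)^{-4})$. This gives the first two bounds. ∎

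### 5.2 High-Probability NE Regret

Put $h_0=1/(2\Lambda\mathfrak m)$. The following pathwise statement covers both algorithms.

**Lemma 11.** Let $h\le h_0$ and $\alpha\le\varepsilon$. Suppose that during $[t_0,T)$ every state is updated in every $H$ consecutive iterations. Suppose also that each update in this period uses an estimate with $\|\hat r_i(s)\|_\infty\le2M$ and
$$|\hat r_i(s,a)-\bar A_i^{\pi^t}(s,a)|\le\varepsilon/\sqrt{\pi_i^t(a\mid s)}.\tag{14}$$
Then
$$\frac1T\sum_{t<T}\operatorname{Gap}(\pi^t)\le\mathfrak P\Big[\zeta+\frac H{\sqrt\zeta}\Big(\varepsilon+\frac1{\sqrt{hT}}\Big)+\frac{t_0+H}T\Big].$$

*Proof.* Let $\mathcal D_t$ be the sum of the divergences $\mathcal D$ over all updates in iteration $t$. Then $\|\pi^t-\pi^{t+1}\|_1^2\le\mathfrak m\mathcal D_t$. By Lemma 1(i), (14) and Cauchy–Schwarz, each update satisfies
$$\langle\bar A_i^{\pi^t}(s),\Delta\rangle\ge\mathcal D/h-2\varepsilon\sqrt{A_{\max}\mathcal D}.$$
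Lemma 10 and $o^\pi\ge1$ now give
$$\Phi(\pi^t)-\Phi(\pi^{t+1})\ge\frac{\mathcal D_t}h-\mathfrak P\varepsilon\sqrt{\mathcal D_t}-\frac{\Lambda\mathfrak m}2\mathcal D_t\ge\frac{\mathcal D_t}{2h}-\mathfrak Ph\varepsilon^2.$$
Summing and applying Cauchy–Schwarz, we obtain
$$\frac1T\sum_{t_0\le t<T}\frac{\sqrt{\mathcal D_t}}h\le\mathfrak P\Big(\varepsilon+\frac1{\sqrt{hT}}\Big).\tag{15}$$

Consider an update $p\to p^+$ of player $i$ at state $s$ in iteration $u\ge t_0$. Write $\bar A=\bar A_i^{\pi^u}(s)$. For an action $a$, let $\mathbf e_a$ be the point mass at $a$, and put $q=(1-\zeta)\mathbf e_a+\zeta\mathbf 1/|\mathcal A_i|$. Since $\langle p,\bar A\rangle=0$,
$$-\bar A(a)=\langle p-p^+,\bar A\rangle+\langle p^+-q,\hat r\rangle+\langle p^+-q,\bar A-\hat r\rangle+\langle q-\mathbf e_a,\bar A\rangle.$$
By Lemma 1 and (14), this is at most $\mathfrak P[\zeta+\zeta^{-1/2}(\varepsilon+\sqrt{\mathcal D_u}/h)]$.

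For $t_0\le t\le T-H$, every state is updated at some $u\in[t,t+H)$. Lemma 1(ii) bounds the change of its advantages between $t$ and $u$. The performance difference lemma [1, Lemma 2] then gives
$$\operatorname{Gap}(\pi^t)\le\frac{\max_{i,s,a}\big(-\bar A_i^{\pi^t}(s,a)\big)}{1-\gamma}\le\mathfrak P\Big[\zeta+\frac1{\sqrt\zeta}\Big(\varepsilon+\sum_{u=t}^{t+H-1}\frac{\sqrt{\mathcal D_u}}h\Big)\Big].$$
Average over $t$, use (15), and bound the remaining gaps by $1/(1-\gamma)$. ∎

**Theorem 2.** Let Assumption 1 hold, and let the oracle have bias $L$. Fix $T\ge1$ and $\rho\in(0,1)$, and put $\iota=\log(8\mathfrak mT/\rho)$. Each bound below holds with probability at least $1-\rho$. The tunings are stated for $\varepsilon\le1/4$; otherwise the bounds hold trivially for any tuning.

(i) Let $\varepsilon=\alpha+L+T^{-1/2}$. Run Algorithm 1 with $h=h_0$, $\zeta=\varepsilon^{2/3}$ and $N_{\rm ep}\ge A_{\max}\iota/(\zeta\varepsilon^2)$. Then
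$$\frac1T\sum_{t<T}\operatorname{Gap}(\pi^t)\le\mathfrak P\big(T^{-1/3}+\alpha^{2/3}+L^{2/3}\big).$$

(ii) Let Assumption 2 hold, let $H$ be as in Lemma 1(iii), and let $\varepsilon=\alpha+L+T^{-1/5}$. Run Algorithm 2 with $h=h_0\varepsilon^3/(\iota H)^2$, $\zeta=\varepsilon^{2/3}$ and $\omega=\varepsilon^2/\iota$. Then
$$\frac1T\sum_{t<T}\operatorname{Gap}(\pi^t)\le\mathfrak P\,(\iota H)^2\big(T^{-2/15}+\alpha^{2/3}+L^{2/3}\big).$$

The proof, given in Appendix B, verifies (14) by martingale concentration. Summing the visit probabilities in Assumption 2 shows that $|\mathcal S|\le H_{\rm cov}/p_{\min}$. So the constant in (ii) is polynomial in the same parameters as the constants in [1, Theorem 2].

**Corollary 1.** Let $\vartheta_1,\vartheta_2,\vartheta_3>0$, and allow the parameters of Algorithm 1 to depend on $n,A_{\max},|\mathcal S|,\gamma,\alpha,L$ and $T$. Some tuning guarantees NE regret at most
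$$\mathfrak P\big(T^{-\vartheta_1}+\alpha^{\vartheta_2}+L^{\vartheta_3}\big)$$
with probability at least $1/2$, for all games satisfying Assumption 1 and all oracles of bias $L$, if and only if $\vartheta_1\le1/3$, $\vartheta_2\le2/3$ and $\vartheta_3\le2/3$.

*Proof.* Sufficiency is Theorem 2(i). For necessity, fix $\gamma=1/2$ and apply the three parts of Theorem 1 as follows:

- Part (i), with $\alpha=0$, $T=\lceil L^{-1/\vartheta_1}\rceil$ and $L\to0$.
- Part (ii), with $L=0$, $T=\lceil\alpha^{-1/\vartheta_1}\rceil$ and $\alpha\to0$.
- Part (iii), with $\alpha=L=0$ and $T\to\infty$.

In each case $\mathfrak P$ is at most polylogarithmic. If the tuning selects $h>64$, use Lemma 9 instead, after adding players whose actions do not affect the common cost. ∎

**Remark 3 (Euclidean projection).** Replace (1) by the Euclidean projection of $p-h\hat r$ onto $\Delta_{i,\zeta}$, and put $\mathcal D=\|\Delta\|_2^2$. The optimality condition gives $\langle\hat r,\Delta\rangle\ge\mathcal D/h$ and $\langle\hat r,p^+-q\rangle\le\sqrt{2\mathcal D}/h$. Appendix B shows that the episodic estimates have sup-norm error $O(\varepsilon)$. The proof of Lemma 11 therefore goes through without the factor $\zeta^{-1/2}$. Taking $\zeta=\varepsilon$ in Theorem 2(i) gives NE regret $\mathfrak P(T^{-1/2}+\alpha+L)$.

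## 6 Conclusions

KL-projected NPG amplifies both potential error and oracle bias to the power $2/3$, and its optimal episodic rate is $T^{-1/3}$. These limits appear already in one-state games without sampling noise. Under the oracle model of [1], going beyond them in the episodic setting requires a different update rule.

Several questions remain. The optimal exponent of $T$ for Algorithm 2 with $h\le64\omega$ lies between $2/15$ and $1/3$, and we have not analyzed that algorithm for $h>64\omega$. We also do not know whether the exponent of $\alpha$ improves when the number of players is fixed, or when noise is injected to break symmetries between players.

## Appendix A: Omitted Proofs for Section 4

### A.1 Proof of Lemma 8

As a polynomial in the real coordinates of $z$, $G$ has degree four and absolute coefficient sum $O(\beta N^4)$. Hence $|G^\sharp|=O(1)$. Its Hessian on $\mathcal B$ has norm $O(\beta N^2)$, so $\nabla G$ is 1-Lipschitz there.

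Fix $z\in\mathcal T$. Put $p_k=w_k^2-w_{k+1}$ and $p=\max_{k<m}|p_k|$. Then $p\le\delta$, and Lemma 3 gives $p\le N^{7/2}|\nabla U|$.

The factor $Z=1+O(p)$ is invariant under the rotations generated by $2^KrX$. Since $2^Kr=\beta/\varepsilon$, we obtain
$$\langle X,\nabla G\rangle=\varepsilon\operatorname{Re}(w_0Z)=\varepsilon(\cos\arg z_0+O(\delta)).$$

It remains to bound $|\nabla G|$. Direct differentiation gives
$$\begin{aligned}d(w_0Z)={}&(Z-w_0^2\bar w_1)\,dw_0+w_0\sum_{k=1}^{m-1}2^{-k}(\bar w_k-\bar w_{k+1}w_k)\,dw_k\\&+2^{-m}w_0\bar w_m\,dw_m-w_0\sum_{k<m}2^{-k-1}p_k\,d\bar w_{k+1}.\end{aligned}$$
Substituting $\bar w_{k+1}=\bar w_k^2-\bar p_k$ shows that, for $0\le k<m$, the coefficient of $dw_k$ is $O(2^{-k}(\varrho_k+p))$.

By (6), $\varrho_k\le(\varrho_{k+1}+p)/(2-2\delta)$ for $k<m$. Hence $\varrho_k=O(2^{k-m}\delta+p)$. The moduli of all the coefficients above thus sum to at most $2^{-m}(1+CN\delta)+Cp$. Since $w_k=Nz_k$ for $k\le m$,
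$$|\nabla G|\le\beta N\big[2^{-m}(1+CN\delta)+Cp\big]\le2\varepsilon+CN^{-1/2}|\nabla U|\le2\varepsilon+\tfrac14|\nabla U|.\qquad∎$$

### A.2 Proof of Lemma 9

If $\zeta\ge1/2$, use the team cost $x_1$. Player 1 can always gain at least $\zeta/2\ge1/4$.

Otherwise use the team cost $\frac12+a(x_1-b)(x_2-b)$, with $a$ and $b$ chosen below. The two players keep a common probability $x$, and their cost difference is $d=a(x-b)$.

If $h\le64\ell_\zeta$, let $x_*=1/(1+e^{h/64})<0.27$. Take $b=\frac12(\frac12+x_*)$ and $a=1/(16-32x_*)$. Then $d(\frac12)=\frac1{64}=-d(x_*)$. By (3), $x$ alternates between $\frac12$ and $x_*$.

If $h>64\ell_\zeta$, take $a=1$ and $b=\frac13$. At the points $\frac12$, $\frac\zeta2$ and $1-\frac\zeta2$ we have $|d|\ge\frac1{12}$, so $h|d|>2\ell_\zeta$. After the first step, $x$ alternates between $\frac\zeta2$ and $1-\frac\zeta2$.

In both cases the costs lie in $[0,1]$, and the right side of (2) is at least $1/128$ at every iterate. ∎

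## Appendix B: Omitted Proofs for Section 5

### B.1 Proof of Theorem 2

We use Freedman's inequality [15] in the following form. A martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $V$, has final modulus $O(\sqrt{V\iota}+b\iota)$ with probability at least $1-2e^{-2\iota}$.

If an action has probability $p$, its estimator has conditional mean in $[-2,2]$. Its centered noise is bounded by $2/p$ and has conditional variance at most $1/p$.

*Part (i).* Since $p\ge\zeta/A_{\max}$, the batch mean is within $O(\varepsilon)$ of the average of the conditional means. By a union bound, with probability at least $1-\rho$ this holds for all players, states, actions and episodes. That average lies in $[-2,2]$, so clipping does not increase the distance to it. It is also within $L$ of the true advantage. Hence $\|\hat r_i-\bar A_i^{\pi^t}\|_\infty=O(\varepsilon)$. Apply Lemma 11 with $t_0=0$, $H=1$ and tolerance $C\varepsilon$.

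*Part (ii).* Since $H\ge H_{\rm cov}/p_{\min}$ and $h\le1/(2\mathfrak mH^2)$, Lemma 1(iii) applies. Fix $(i,s,a)$ and index the visits to $s$ by $k=0,1,\dots$. At visit $k$, let $p_k$ be the probability of $a$, let $\xi^k$ be the centered noise, and let $e^k$ be the error of the estimate used in the update.

On the event of Lemma 1(iii), the advantage changes by at most $\mathfrak PHh\le\mathfrak P\omega\varepsilon$ between consecutive visits. The clipping interval contains the true advantage. Hence, for either sign,
$$\pm e^k\le\max\big\{0,\ \pm\big((1-\omega)e^{k-1}+\omega\xi^k\big)+\mathfrak P\omega\varepsilon\big\}.$$
Put $k_0=\lceil\iota/\omega\rceil$. Unrolling $k_0$ steps gives, for $k\ge k_0$,
$$|e^k|\le2Me^{-\iota}+\mathfrak P\varepsilon+\max_{k-k_0<j\le k}\Big|\sum_{u=j}^k\omega(1-\omega)^{k-u}\xi^u\Big|.\tag{16}$$

The multiplier in Lemma 1(i) satisfies $\lambda\ge e^{-hM}$. Otherwise no coordinate would increase, and every coordinate above the floor would decrease. So each update changes $p_k$ by a factor in $[e^{-2hM},e^{2hM}]$. Since $2hMk_0\le1/2$, we have $p_j/2\le p_u\le2p_j$ throughout each sum in (16).

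Condition on the history at visit $j$. Freedman's inequality bounds the corresponding sum by
$$C\big(\sqrt{\omega\iota/p_j}+\omega\iota/p_j\big)\le C\sqrt{A_{\max}}\;\varepsilon/\sqrt{p_k}.$$
Here we used $\omega\iota=\varepsilon^2$ and $p_j\ge\varepsilon^2/A_{\max}$. There are at most $\mathfrak mT^2$ tuples $(i,s,a,j,k)$, so these bounds hold simultaneously with probability at least $1-\rho/2$. Also, $e^{-\iota}\le1/T\le\varepsilon$.

Thus, with probability at least $1-\rho$, (14) holds with tolerance $\mathfrak P\varepsilon$ from time $t_0=k_0H$ onward. Finally, $T\ge\varepsilon^{-5}$ gives
$$(hT)^{-1/2}\le\mathfrak P\iota H\varepsilon,\qquad(t_0+H)/T\le C\iota^2H\varepsilon^3.$$
Lemma 11 now bounds the NE regret by $\mathfrak P(\iota H)^2\varepsilon^{2/3}$. ∎
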